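# Achieving the Exact Minimax Rates in Dual Distributed Optimization via a Two-Momentum Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of strongly convex, possibly nonsmooth functions over a network, when each node solves one conjugate maximization per round. We determine the optimal worst-case consensus error, distance to the optimum, and penalized suboptimality, including their constants. They are attained by a heavy-ball method with two momentum variables. The matching lower bounds hold for every number of rounds, even against randomized methods with unlimited communication. The optimal consensus weights solve a discrete isoperimetric problem, and the resulting asymptotic constant is $\pi$.

## I. Introduction

Duality turns a strongly convex consensus problem into a smooth unconstrained one, whose gradient costs one local maximization and one exchange between neighbors. Momentum methods can therefore be run over a network, and so can discretizations of the differential equations that model them [3].

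Zhang, Uribe, Mokhtari and Jadbabaie [1], building on [2], applied an order-$s$ Runge–Kutta integrator to the dual heavy-ball ODE. For Lipschitz, $(s+2)$-times differentiable objectives, their main theorem bounds the squared consensus error and the squared distance to the optimum by $O(N^{-2s/(s+1)})$, and the suboptimality by $O(N^{-s/(s+1)})$. They ask whether the slower last rate is avoidable, and how to obtain the optimal dependence on the problem parameters.

Our main result replaces each of the three bounds by the best one possible for this oracle. Let $\mu$ be the strong convexity parameter, $\lambda$ the largest eigenvalue of the Laplacian $\mathbf L$, and $R$ a bound on a dual solution. After $N$ rounds, without differentiability or Lipschitz assumptions, the minimax values are

$$
\|\sqrt{\mathbf L}\mathbf x\|:\ \frac{\lambda R}{\mu W_N^*},\qquad
\|\mathbf x-\mathbf x^*\|^2:\ \frac{\lambda R^2}{\mu^2\theta_N^2},\qquad
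F(\mathbf x)-F^*+R\|\sqrt{\mathbf L}\mathbf x\|:\ \frac{\lambda R^2}{\mu(\theta_N^2-2)}.
$$

The numbers $W_N^*\sim N^2/\pi$ and $\theta_N\sim N$ are defined in Section IV. The first and third values are exact on every connected graph. The second is exact on vertex-transitive and regular bipartite graphs, and within a factor $1+O(N^{-2})$ on any other fixed graph. We also find the minimax value for every penalty larger than $R$.

Sections II and III set up the problem and its dual. Section IV describes the algorithm, Section V proves its guarantees, and Section VI proves the lower bounds. Section VII lists what remains open.

**Related work.** The order $N^{-2}$ is known for this class [4], [5], and so are communication lower bounds up to constants [6]–[8]. Our gain over the best earlier methods is therefore in the constants, together with a proof that no further gain is possible. Table I shows what the standard estimates give for our dual problem.

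For the fast gradient method, primal averaging is due to Nesterov [9] and the distance bound to Beck and Teboulle [10]. The optimized gradient method (OGM) [11], [12] halves the bound on the dual function value, and Drori [13] proved it exactly optimal for that criterion. This does not determine the optimal primal errors. Following OGM by OGM-G makes the dual gradient small [14], [15], with constant 8. We also recall a recent announcement, called lemniscate acceleration, that lowers this constant to about 6.9.

With its second momentum switched off, our dual iteration is OGM, and Lemma 3 extends the Lyapunov argument for that method [16]. Our hard instances adapt the constructions of [13], [17], with the random rotation technique of [18]. The new elements are the primal outputs and their sharp bounds, the second momentum with its weights, and the exact lower bounds on networks.

| Criterion | Unit | [1] | Fast gradient | OGM, OGM-G | This work (minimax) |
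|---|---|---|---|---|---|
| Consensus error | $\lambda R/\mu$ | $O(N^{-s/(s+1)})$ | $8/N^2$ | $8/N^2$ | $\pi/N^2$ |
| Squared distance | $\lambda R^2/\mu^2$ | $O(N^{-2s/(s+1)})$ | $4/N^2$ | $2/N^2$ | $1/N^2$ |
| Penalized suboptimality | $\lambda R^2/\mu$ | $O(N^{-s/(s+1)})$ | $2/N^2$ | – | $1/N^2$ |

*Table I. Leading terms of the guarantees. The column for [1] shows only the dependence on $N$.*

**Notation.** All norms are Euclidean. We write $L^\dagger$ for the pseudoinverse of $L$, $\lambda^+_{\min}$ for its smallest positive eigenvalue, and $t_+=\max\{t,0\}$.

## II. Problem Formulation

Each of $n\ge2$ nodes of a graph $\mathcal G$ holds a function $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. The nodes seek the minimizer $x^*$ of $\sum_if_i$. Let $L$ be the Laplacian of $\mathcal G$, $\lambda=\lambda_{\max}(L)$ and $\mathbf L=L\otimes I_p$. Stacking the local variables as $\mathbf x=[x_1;\dots;x_n]$ gives the problem

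$$
\min_{\mathbf x}\ F(\mathbf x)=\sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\quad\sqrt{\mathbf L}\mathbf x=0. \tag{1}
$$

Its solution is $\mathbf x^*=[x^*;\dots;x^*]$, and we put $F^*=F(\mathbf x^*)$.

## III. Dual Domain Representation

The dual function of (1) is

$$
\varphi(\mathbf y)=\max_{\mathbf x}\{\langle\mathbf y,\sqrt{\mathbf L}\mathbf x\rangle-F(\mathbf x)\}.
$$

As in [1], node $i$ accesses its function through the conjugate oracle

$$
x_i^*(z)=\arg\max_x\{\langle z,x\rangle-f_i(x)\}.
$$

Writing $\mathbf x^*(\mathbf z)$ for the stacked answers, we have $\nabla\varphi(\mathbf y)=\sqrt{\mathbf L}\,\mathbf x^*(\sqrt{\mathbf L}\mathbf y)$.

**Assumption 1.** The graph is fixed, connected and undirected.

**Assumption 2.** Each $f_i$ is closed and proper, and $f_i-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

**Assumption 3.** There is $\mathbf y^*$ with $\sqrt{\mathbf L}\mathbf y^*\in\partial F(\mathbf x^*)$ and $\|\mathbf y^*\|\le R$, where $R>0$.

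These conditions are weaker than those of [1]. If each $f_i$ is $M$-Lipschitz near $x^*$, there are subgradients at $x^*$ of norm at most $M$ that sum to zero. Assumption 3 then holds with

$$
R^2=nM^2/\lambda_{\min}^+. \tag{2}
$$

**Lemma 1.** *Let $\mathbf x=\mathbf x^*(\sqrt{\mathbf L}\mathbf y)$ and $\mathbf x'=\mathbf x^*(\sqrt{\mathbf L}\mathbf y')$, and let $\mathbf v$ be arbitrary. Then*

$$
\varphi(\mathbf y')\ge\varphi(\mathbf y)+\langle\sqrt{\mathbf L}\mathbf x,\mathbf y'-\mathbf y\rangle+\tfrac\mu2\|\mathbf x-\mathbf x'\|^2, \tag{3}
$$

$$
\varphi(\mathbf y)+F^*\ge\tfrac\mu2\|\mathbf x-\mathbf x^*\|^2, \tag{4}
$$

$$
F(\mathbf v)-F^*\ge\langle\mathbf y^*,\sqrt{\mathbf L}\mathbf v\rangle+\tfrac\mu2\|\mathbf v-\mathbf x^*\|^2. \tag{5}
$$

*Proof.* The point $\mathbf x'$ maximizes a $\mu$-strongly concave function, so

$$
\varphi(\mathbf y')\ge\langle\mathbf y',\sqrt{\mathbf L}\mathbf v\rangle-F(\mathbf v)+\tfrac\mu2\|\mathbf v-\mathbf x'\|^2.
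$$

Take $\mathbf v=\mathbf x$ for (3), and $(\mathbf y',\mathbf v)=(\mathbf y,\mathbf x^*)$ for (4). For (5) take $\mathbf y'=\mathbf y^*$, in which case $\mathbf x'=\mathbf x^*$ and $\varphi(\mathbf y^*)=-F^*$. ∎

## IV. Algorithm

### A. A dynamical system with two momenta

For scalar functions $A,b,w$ of time, consider

$$
\tfrac{d}{dt}(A\mathbf y)=-b\mathbf P-w\mathbf Q,\qquad
\dot{\mathbf P}=b\nabla\varphi(\mathbf y),\qquad
\dot{\mathbf Q}=w\nabla\varphi(\mathbf y).
$$

The choice $A=t^2/2$, $b=t$, $w=0$ gives the heavy-ball equation $\ddot{\mathbf y}+\frac3t\dot{\mathbf y}+2\nabla\varphi(\mathbf y)=0$. The extra variable $\mathbf Q$ is proportional to the consensus residual of a $w$-weighted average of primal points. Keeping it bounded makes that residual small. The system serves only as motivation, and all proofs concern the recursion below.

### B. Distributed discretization

Call weights $(a_k,b_k,w_k)$ *admissible* if

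$$
a_k>0,\qquad b_k^2+w_k^2\le2A_k,\qquad\text{where } A_k=a_1+\dots+a_k. \tag{6}
$$

With $A_0=0$ and all vectors initially zero, set

$$
\begin{aligned}
A_k\mathbf y_k&=A_{k-1}(\mathbf y_{k-1}-\mathbf g_{k-1})-b_k\mathbf P_{k-1}-w_k\mathbf Q_{k-1},\\
\mathbf x_k&=\mathbf x^*(\sqrt{\mathbf L}\mathbf y_k),\qquad \mathbf g_k=\tfrac\mu\lambda\sqrt{\mathbf L}\mathbf x_k,\\
\mathbf P_k&=\mathbf P_{k-1}+b_k\mathbf g_k,\qquad \mathbf Q_k=\mathbf Q_{k-1}+w_k\mathbf g_k.
\end{aligned}\tag{7}
$$

Multiplying the dual variables by $\sqrt{\mathbf L}$, as in [1], [5], makes the recursion local.

> **Algorithm 1** (at node $i$). Start with $\hat y=\hat g=\hat P=\hat Q=0$. For $k=1,\dots,N$:
>
> 1. Set $\hat y\leftarrow[A_{k-1}(\hat y-\hat g)-b_k\hat P-w_k\hat Q]/A_k$.
> 2. Compute $x_k^i=x_i^*(\hat y)$ and send it to the neighbors.
> 3. Set $\hat g\leftarrow\frac\mu\lambda\sum_jL_{ij}x_k^j$.
> 4. Set $\hat P\leftarrow\hat P+b_k\hat g$ and $\hat Q\leftarrow\hat Q+w_k\hat g$.

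With $W_N=\sum_{k\le N}w_k$, we use the three outputs

$$
\tilde{\mathbf x}_N=\sum_{k\le N}\frac{w_k\mathbf x_k}{W_N},\qquad
\bar{\mathbf x}_N=\sum_{k\le N}\frac{a_k\mathbf x_k}{A_N},\qquad
\hat{\mathbf x}_N=\Big(I-\frac{\mathbf L}\lambda\Big)\frac{\mathbf x_N+\bar{\mathbf x}_N}2.
$$

None of them needs an extra round, since every $\mathbf L\mathbf x_k$ has already been computed.

### C. Choice of the weights

Define $\theta_0=0$ and $\theta_k=1+\sqrt{1+\theta_{k-1}^2}$. Then $\theta_k^2-\theta_{k-1}^2=2\theta_k$, and induction gives $k+1\le\theta_k\le k+1+\frac12\ln k$ for $k\ge1$.

The **anytime weights** are $a_k=b_k=\theta_k$ and $w_k=0$. They satisfy $2A_k=\theta_k^2$ and do not depend on $N$.

The **consensus weights** are $b_k=a_k$ and $w_k=\sqrt{2A_k-a_k^2}$, where $a$ solves the concave program

$$
W_N^*=\max\Big\{\sum_{k=1}^N\sqrt{2A_k-a_k^2}\ :\ a\in\mathbb R^N,\ a_k^2\le2A_k\text{ for all }k\Big\}. \tag{8}
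$$

This program depends only on $N$. Its continuous analogue is Dido's problem of enclosing the largest area in a quadrant by a curve of length $N$.

**Lemma 2.** *The maximum in (8) is attained. At a maximizer, $0<w_k\le\theta_k$ and*

$$
\frac{a_k}{w_k}=\sum_{j=k}^N\frac1{w_j}, \tag{9}
$$

*so the consensus weights are admissible. Moreover,*

$$
\frac{N^2}\pi\le W_N^*\le\frac{(N+1)(N+1+\ln N)}\pi.
$$

*Proof.* The constraints read $(a_k-1)^2\le1+2A_{k-1}$. By induction, $|a_k-1|\le\theta_k-1$ and $2A_k\le\theta_k^2$. Hence the feasible set is compact and $w_k\le\theta_k$.

At $a=(1,\dots,1)$ every $w_k$ is at least 1. Move a feasible point a fraction $\varepsilon$ toward this one. By concavity, each $w_k^2$ becomes at least $(1-\varepsilon)w_k^2+\varepsilon$. A vanishing term thus gains at least $\sqrt\varepsilon$, while the others lose $O(\varepsilon)$. So all $w_k$ are positive at a maximizer, and stationarity in $a_k$ gives (9).

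For the lower estimate, put $\phi(t)=\pi t/(2N)$, $\ell(t)=\frac{2N}\pi\sin\phi(t)$ and $A_k=\ell(k)^2/2$. Then $a_k=\int_{k-1}^k\ell\cos\phi\,dt$. With $w_k'=\int_{k-1}^k\ell\sin\phi\,dt$, the triangle inequality gives

$$
\sqrt{a_k^2+w_k'^2}\le\int_{k-1}^k\ell\,dt\le\sqrt{2A_k}.
$$

Hence $a$ is feasible, with value at least $\sum_kw_k'=N^2/\pi$.

For the upper estimate, put $h=\pi/(2N+2)$, $t_k=\cot(kh)$ and $\gamma_k=t_k-t_{k+1}$. Since $t_{N+1}=0$, we have $\sum_k\gamma_kA_k=\sum_ka_kt_k$. Therefore

$$
\sum_kw_k\le\sum_k\Big(\frac1{2\gamma_k}+\frac{\gamma_kw_k^2}2\Big)
=\sum_k\Big(\frac1{2\gamma_k}+a_kt_k-\frac{\gamma_ka_k^2}2\Big)
\le\sum_k\frac{1+t_k^2}{2\gamma_k}.
$$

Finally, $(1+t_k^2)/\gamma_k=\cot h+\cot(kh)\le(1+1/k)/h$. Summing over $k$ completes the proof. ∎

## V. Convergence Analysis

In all remaining proofs we take $\mu=\lambda=1$. This amounts to replacing $F$, $L$, $R$ by $F/\mu$, $L/\lambda$, $\sqrt\lambda R/\mu$, and rescaling any penalty $\rho$ like $R$. Then $0\preceq\mathbf L\preceq I$, so

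$$
\Phi(\mathbf x)=F(\mathbf x)-\tfrac12\|\sqrt{\mathbf L}\mathbf x\|^2
$$

is convex. All our upper bounds come from the following inequality.

**Lemma 3.** *Let $\mu=\lambda=1$ and $\psi_k=\varphi(\mathbf y_k)-\frac12\|\mathbf g_k\|^2$. For admissible weights,*

$$
A_N\psi_N+\sum_{k=1}^Na_k\Phi(\mathbf x_k)+\tfrac12\|\mathbf P_N\|^2+\tfrac12\|\mathbf Q_N\|^2\le0. \tag{10}
$$

*Proof.* For $k\ge2$, apply (3) with $\mathbf y=\mathbf y_k$ and $\mathbf y'=\mathbf y_{k-1}$. Since $\|\mathbf x_k-\mathbf x_{k-1}\|\ge\|\mathbf g_k-\mathbf g_{k-1}\|$, we obtain

$$
\psi_k-\psi_{k-1}\le\langle\mathbf g_k,\mathbf y_k-\mathbf y_{k-1}+\mathbf g_{k-1}\rangle-\|\mathbf g_k\|^2.
$$

The definition of $\varphi$ gives

$$
\psi_k+\Phi(\mathbf x_k)=\langle\mathbf g_k,\mathbf y_k\rangle-\|\mathbf g_k\|^2.
$$

Add these relations with weights $A_{k-1}$ and $a_k$. The first is not needed for $k=1$, because $A_0=0$. By (7) and (6),

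$$
\begin{aligned}
A_k\psi_k-A_{k-1}\psi_{k-1}+a_k\Phi(\mathbf x_k)
&\le-\langle\mathbf g_k,b_k\mathbf P_{k-1}+w_k\mathbf Q_{k-1}\rangle-\tfrac12(b_k^2+w_k^2)\|\mathbf g_k\|^2\\
&=\tfrac12\big(\|\mathbf P_{k-1}\|^2-\|\mathbf P_k\|^2+\|\mathbf Q_{k-1}\|^2-\|\mathbf Q_k\|^2\big).
\end{aligned}
$$

Summing over $k$ gives (10). ∎

**Theorem 4.** *Under Assumptions 1–3, run Algorithm 1 for $N$ rounds with admissible weights such that $b_k=a_k$ and $w_k\ge0$. The outputs satisfy the following bounds.*

*(i) Consensus error, where the first bound requires $W_N>0$:*

$$
\|\sqrt{\mathbf L}\tilde{\mathbf x}_N\|\le\frac{\lambda R}{\mu W_N},\qquad
\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|\le\frac{2\lambda R}{\mu A_N}.
$$

*(ii) Distance to the optimum:*

$$
\|\hat{\mathbf x}_N-\mathbf x^*\|^2\le\frac{\lambda R^2}{2\mu^2A_N}.
$$

*(iii) Suboptimality, for $A_N>1$ and every $\rho\ge0$:*

$$
F(\bar{\mathbf x}_N)-F^*+\rho\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|\le\frac{\lambda\rho^2}{2\mu(A_N-1)}.
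$$

*The anytime weights give $2A_N=\theta_N^2\ge(N+1)^2$. The consensus weights give $W_N=W_N^*\ge N^2/\pi$.*

*Proof.* ***Step 1: Center the energy at the solution.*** Define the seminorm $|\mathbf v|_0^2=\langle\mathbf v,(I-\mathbf L)\mathbf v\rangle$ and the numbers $\sigma_k=\Phi(\mathbf x_k)-F^*-\langle\mathbf y^*,\mathbf g_k\rangle$. Since $\mathbf g_k=\sqrt{\mathbf L}(\mathbf x_k-\mathbf x^*)$, inequalities (4) and (5) give

$$
\psi_N+F^*\ge\tfrac12|\mathbf x_N-\mathbf x^*|_0^2,\qquad
\sigma_k\ge\tfrac12|\mathbf x_k-\mathbf x^*|_0^2. \tag{11}
$$

Insert the first bound in (10), use $\mathbf P_N=\sum_ka_k\mathbf g_k$, and complete the square:

$$
A_N|\mathbf x_N-\mathbf x^*|_0^2+2\sum_ka_k\sigma_k+\|\mathbf P_N+\mathbf y^*\|^2+\|\mathbf Q_N\|^2\le R^2. \tag{12}
$$

Every term on the left is nonnegative.

***Step 2: Bound the consensus error.*** By (12), $\|\mathbf Q_N\|\le R$ and $\|\mathbf P_N\|\le2R$. Claim (i) follows from $\mathbf Q_N=W_N\sqrt{\mathbf L}\tilde{\mathbf x}_N$ and $\mathbf P_N=A_N\sqrt{\mathbf L}\bar{\mathbf x}_N$.

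***Step 3: Bound the distance.*** Let $\mathbf d=\frac12(\mathbf x_N+\bar{\mathbf x}_N)-\mathbf x^*$. Convexity of $|\cdot|_0^2$, together with (11) and (12), gives

$$
2A_N|\mathbf d|_0^2\le A_N|\mathbf x_N-\mathbf x^*|_0^2+\sum_ka_k|\mathbf x_k-\mathbf x^*|_0^2\le R^2.
$$

Now $\hat{\mathbf x}_N-\mathbf x^*=(I-\mathbf L)\mathbf d$ and $(I-\mathbf L)^2\preceq I-\mathbf L$. Thus $\|\hat{\mathbf x}_N-\mathbf x^*\|\le|\mathbf d|_0$, which proves (ii).

***Step 4: Bound the objective.*** Using $\psi_N\ge-F^*$ and convexity of $\Phi$ in (10), we get

$$
F(\bar{\mathbf x}_N)-F^*+\tfrac{A_N-1}2\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|^2\le0.
$$

Claim (iii) follows by maximizing $\rho t-\frac12(A_N-1)t^2$ over $t$. ∎

To compare with [1], take the anytime weights, use (2), and put $\chi=\lambda/\lambda_{\min}^+$. Combining (i), (iii) with $\rho\in\{0,R\}$, and (5) shows that the single output $\bar{\mathbf x}_N$ satisfies

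$$
\frac{\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|^2}n\le\frac{16\lambda\chi M^2}{\mu^2\theta_N^4},\qquad
\frac{\|\bar{\mathbf x}_N-\mathbf x^*\|^2}n\le\frac{2\chi M^2}{\mu^2(\theta_N^2-2)},\qquad
-\frac{4\chi M^2}{\mu\theta_N^2}\le\frac{F(\bar{\mathbf x}_N)-F^*}n\le0.
$$

All three exponents improve on [1]. The method needs no knowledge of $N$, $M$, $R$ or $\lambda_{\min}^+$.

The objective is also controlled at the output $\tilde{\mathbf x}_N$ of the consensus weights. By Lemma 2, $w_k/a_k\le w_N\le\theta_N$, and its proof shows $W_N^*\ge1$. With $\mu=\lambda=1$, convexity of $\Phi$ and (12) yield

$$
F(\tilde{\mathbf x}_N)-F^*\le\frac{\langle\mathbf y^*,\mathbf Q_N\rangle+\sum_kw_k\sigma_k}{W_N^*}+\frac{\|\mathbf Q_N\|^2}{2(W_N^*)^2}\le\frac{(\theta_N+3)R^2}{2W_N^*}=O(R^2/N). \tag{13}
$$

## VI. Lower Bounds

An *$N$-round method* submits, in each of $N$ rounds, one conjugate query per node simultaneously, and then outputs a point $\mathbf x$. Its queries and output may depend measurably on a random seed and on all earlier answers from all nodes. The oracle may also return the optimal value of each maximization. Communication is thus unrestricted. The class includes every explicit Runge–Kutta discretization of the dual ODE, with one round per stage and one for the output.

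Fix a connected graph and $\mu,R,N$. Below, $\sup$ ranges over all dimensions $p$ and all instances satisfying Assumptions 2 and 3.

Choose vectors $\xi_1,\dots,\xi_n\in\mathbb R^m$ with

$$
\sum_jL_{ij}\xi_j=\lambda\xi_i,\qquad\sum_i\|\xi_i\|^2=1.
$$

A unit top eigenvector of $L$ is one choice, with $m=1$. Put $\nu_i=\|\xi_i\|^2$ and

$$
C=\tfrac\lambda n(\mathbf 1-n\nu)^\top L^\dagger(\mathbf 1-n\nu).
$$

We can arrange $C=0$ on a regular bipartite graph by taking $\xi_i=\pm1/\sqrt n$. On a vertex-transitive graph we can do so by taking suitably scaled rows of the projector onto the top eigenspace, whose diagonal is constant.

**Theorem 5.** *The output of every $N$-round method satisfies the following bounds.*

*(i) If $\sup\mathbb E[F(\mathbf x)-F^*]<\infty$, then*

$$
\sup\mathbb E\|\sqrt{\mathbf L}\mathbf x\|\ge\frac{\lambda R}{\mu W_N^*}.
$$

*(ii)*

$$
\sup\mathbb E\|\mathbf x-\mathbf x^*\|^2\ge\frac{\lambda R^2}{\mu^2(\theta_N^2+C)}.
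$$

*(iii)*

$$
\sup\mathbb E\big[F(\mathbf x)-F^*+R\|\sqrt{\mathbf L}\mathbf x\|\big]\ge\frac{\lambda R^2}{\mu(\theta_N^2-2)}.
$$

Some condition is needed in (i), since the output $\mathbf x=0$ is always in consensus. Algorithm 1 meets this one by (13).

One family of instances proves all three parts. For $\gamma_1,\dots,\gamma_N>0$, write

$$
t_k=\sum_{j=k}^N\gamma_j,\qquad t_{N+1}=0,\qquad r(\kappa)^2=\sum_{k=1}^N\frac{(t_k+\kappa)^2}{\gamma_k}.
$$

**Lemma 6.** *Let $\mu=\lambda=1$, $U,\kappa>0$ and $\delta\in(0,1)$. There is a distribution over finite-valued instances with $\|\mathbf y^*\|^2\le r(U)^2+CU+\delta$ such that, for any $N$-round method, with probability at least $1-\delta$,*

$$
\|\mathbf x-\mathbf x^*\|^2\ge(1-\delta)U, \tag{14}
$$

$$
F(\mathbf x)-F^*+r(\kappa)\|\sqrt{\mathbf L}\mathbf x\|\ge\kappa-\tfrac U2-\delta+\tfrac{1-\delta}2\|\sqrt{\mathbf L}\mathbf x\|^2. \tag{15}
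$$

*Proof.* We choose, in this order, a small $\eta>0$, a large $B$, a small $\varepsilon>0$ and a large $p$.

***Step 1: Construct the functions.*** Draw a uniformly random orthonormal system of $mN+1$ vectors in $\mathbb R^p$. Split it into $p\times m$ matrices $E_1,\dots,E_N$ and one vector $u$. Define

$$
v_{ik}=\sqrt{\gamma_k}E_k\xi_i\quad(k\le N),\qquad v_{i,N+1}=x^*=\sqrt{U/n}\,u.
$$

For each $i$ these vectors are orthogonal. For $1\le k\le N+1$, let

$$
c_{ik}=\nu_i\big(t_k+(N+1-k)\eta\big),\qquad
H_i^k(\omega)=\max_{l\le k}\{\langle\omega,v_{il}\rangle+c_{il}\},
$$

$$
f_i^k(x)=\tfrac12\|x\|^2+\max_{\|\omega\|\le B}\{\langle\omega,x\rangle-H_i^k(\omega)\}.
$$

If $\nu_i=0$, put $f_i^k=\frac12\|\cdot\|^2$ instead. The instance is $f_i=f_i^{N+1}$, which is finite and 1-strongly convex.

We will use the test vectors

$$
\omega_i(\tau)=-\sum_{k\le N}\frac{t_k+\tau}{\sqrt{\gamma_k}}E_k\xi_i.
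$$

Their stack $\boldsymbol\omega(\tau)$ satisfies $\mathbf L\boldsymbol\omega(\tau)=\boldsymbol\omega(\tau)$ and $\|\boldsymbol\omega(\tau)\|=r(\tau)$. Also,

$$
\langle\omega_i(\tau),v_{ik}\rangle+c_{ik}\le\nu_i(N\eta-\tau)\qquad(k\le N). \tag{16}
$$

***Step 2: Identify the solution.*** Let $\omega_i^*=\omega_i(U+N\eta)-n\nu_ix^*$, and take $B\ge\max_i\|\omega_i^*\|$. At $\omega_i^*$, the last affine piece of $H_i^{N+1}$ equals $-\nu_iU$. By (16), no other piece is larger. Hence $\omega_i^*$ attains the maximum defining $f_i(x^*)$, with value zero, and

$$
z_i^*:=x^*+\omega_i^*=\omega_i(U+N\eta)+(1-n\nu_i)x^*\in\partial f_i(x^*).
$$

This inclusion also holds when $\nu_i=0$. The $z_i^*$ sum to zero, so $x^*$ is optimal and $F^*=U/2$. The dual solution $\mathbf y^*=(\sqrt{\mathbf L})^\dagger\mathbf z^*$ has squared norm $r(U+N\eta)^2+CU$. This meets the stated bound for small $\eta$.

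***Step 3: Show that a round reveals at most one block.*** Let $\nu_i>0$ and $k\le N$, and suppose a query $z$ satisfies

$$
|\langle z,v_{il}\rangle|\le\varepsilon\|z\|\qquad\text{for all }l\ge k. \tag{17}
$$

We claim that $f_i$ and $f_i^k$ give the same answer. The conjugate of $f_i^k$ at $z$ is

$$
\min_{\|\omega\|\le B}\{H_i^k(\omega)+\tfrac12\|z-\omega\|^2\},
$$

and the oracle returns $z-\omega$ for the minimizing $\omega$. Optimality gives $(1+\zeta)\omega=z-\bar v$, for some $\zeta\ge0$ and $\bar v\in\operatorname{conv}\{v_{i1},\dots,v_{ik}\}$.

With $D=B+\max_{i,l}\|v_{il}\|$, it follows that $\|z\|\le(1+\zeta)D$. Orthogonality and (17) then imply

$$
\langle\omega,v_{ik}\rangle\ge-\varepsilon D-\nu_i\gamma_k,\qquad
\langle\omega,v_{il}\rangle\le\varepsilon D\quad(l>k).
$$

For $l>k$ we have $c_{ik}-c_{il}\ge\nu_i(\gamma_k+\eta)$. Choose $\varepsilon$ so that $2\varepsilon D\le\eta\nu_i$ whenever $\nu_i>0$. Then $H_i^{N+1}(\omega)=H_i^k(\omega)$. Since $H_i^{N+1}\ge H_i^k$ everywhere, the minimizer and the minimum value coincide for the two functions, proving the claim.

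Now run the method with $f_i^k$ answering in round $k$. The queries of that round depend only on the seed and $E_1,\dots,E_{k-1}$. Conditionally on these, each nonzero $v_{il}$ with $l\ge k$ has a uniform direction in a subspace of dimension at least $p-mN$. By Markov's inequality, each condition in (17) fails with probability at most

$$
\frac{\|v_{il}\|^2}{\varepsilon^2(p-mN)}.
$$

The output depends only on the seed and $E_1,\dots,E_N$, so the same reasoning applies to the conditions

$$
|\langle x_i,u\rangle|\le\varepsilon\|x_i\|\qquad(i=1,\dots,n). \tag{18}
$$

For large $p$, a union bound shows that all these conditions hold with probability at least $1-\delta$. On that event, induction over the rounds shows that this run is also the run on the true instance.

***Step 4: Bound the errors.*** By (18),

$$
\|x_i-x^*\|^2\ge\|x_i\|^2-2\varepsilon\|x_i\|\|x^*\|+\|x^*\|^2\ge(1-\varepsilon^2)U/n.
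$$

This gives (14) for small $\varepsilon$.

Next put $K=\kappa/\|x^*\|$, and take $B\ge\max_i\|\omega_i(\kappa)-Ku\|$. At $\omega_i(\kappa)-Ku$ the last affine piece equals $-\kappa$. By (16) and $\nu_i\le1$, every piece is at most $\nu_i(N\eta-\kappa)$ there. Therefore

$$
f_i(x_i)\ge\tfrac12\|x_i\|^2+\langle\omega_i(\kappa),x_i\rangle-K|\langle u,x_i\rangle|+\nu_i(\kappa-N\eta).
$$

This is also true when $\nu_i=0$. By (18), $|\langle u,x_i\rangle|\le\frac\varepsilon2(1+\|x_i\|^2)$. Sum over $i$ and use $\langle\boldsymbol\omega(\kappa),\mathbf x\rangle=\langle\boldsymbol\omega(\kappa),\sqrt{\mathbf L}\mathbf x\rangle$ to get

$$
F(\mathbf x)+r(\kappa)\|\sqrt{\mathbf L}\mathbf x\|\ge\kappa-N\eta-\tfrac{nK\varepsilon}2+\tfrac{1-K\varepsilon}2\|\mathbf x\|^2.
$$

Since $F^*=U/2$ and $\|\mathbf x\|\ge\|\sqrt{\mathbf L}\mathbf x\|$, this yields (15) for small $\eta$ and $\varepsilon$. ∎

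*Proof of Theorem 5.* ***Step 1: Derive a bound for every penalty.*** We show that if $r(0)\le R\le\rho$ and $\kappa>0$, then

$$
\sup\mathbb E\big[F(\mathbf x)-F^*+\rho\|\sqrt{\mathbf L}\mathbf x\|\big]\ge\kappa-\tfrac12\big(r(\kappa)-\rho\big)_+^2. \tag{19}
$$

Suppose first that $r(0)<R$. For small $U$ and $\delta$, the instances of Lemma 6 satisfy Assumption 3. The bracket in (19) is always nonnegative, by (5). On the event (15), minimizing over $\|\sqrt{\mathbf L}\mathbf x\|$ shows that it is at least

$$
\kappa-\frac U2-\delta-\frac{(r(\kappa)-\rho)_+^2}{2(1-\delta)}.
$$

Average over the instances and let $U,\delta\to0$. If $r(0)=R$, multiply $\gamma$ and $\kappa$ by a common factor and let it increase to 1.

***Step 2: Prove (i).*** Take the consensus weights and $\gamma_k=c/w_k$, with $c=R^2/W_N^*$. By (9), $t_k=a_k\gamma_k$, so

$$
r(0)^2=\sum_ka_k^2\gamma_k=\sum_ka_kt_k=\sum_kA_k\gamma_k=\tfrac12\sum_k(a_k^2+w_k^2)\gamma_k.
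$$

Hence $r(0)^2=\sum_kw_k^2\gamma_k=R^2$. Applying (19) with $\rho=r(\kappa)$ gives

$$
\sup\mathbb E[F(\mathbf x)-F^*]+r(\kappa)\sup\mathbb E\|\sqrt{\mathbf L}\mathbf x\|\ge\kappa.
$$

As $\kappa\to\infty$, we have $r(\kappa)/\kappa\to(\sum_k1/\gamma_k)^{1/2}=W_N^*/R$. This proves (i).

***Step 3: Prove (ii).*** Given $\kappa>0$, set

$$
\tau_{N+1}=\kappa,\qquad\tau_k=\frac{\theta_k}{\theta_k-1}\tau_{k+1},\qquad\gamma_k=\tau_k-\tau_{k+1}=\frac{\tau_k}{\theta_k}.
$$

Then $t_k+\kappa=\tau_k$, and the recursion for $\theta_k$ gives

$$
r(\kappa)^2=\sum_k\theta_k\tau_k=\sum_k(\theta_k^2\tau_{k+1}-\theta_{k-1}^2\tau_k)=\theta_N^2\kappa.
$$

Apply Lemma 6 with $U=\kappa<R^2/(\theta_N^2+C)$ and small $\delta$. By (14), the expected squared distance is at least $(1-\delta)^2\kappa$. Let $\delta\to0$, and then let $\kappa$ increase to its upper limit.

***Step 4: Prove (iii).*** Keep the construction of Step 3 and write $A=\theta_N^2/2$. Choose $\kappa$ so that $(1-1/A)\,r(\kappa)=R$. Since $\theta_j\ge j+1$,

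$$
\tau_k\le\kappa\prod_{j=1}^N\frac{j+1}j=(N+1)\kappa\le A\kappa.
$$

Thus $t_k=\tau_k-\kappa\le(1-1/A)\tau_k$, which gives $r(0)\le R$. With $\rho=R$, the right side of (19) is

$$
\kappa-\frac{r(\kappa)^2}{2A^2}=\kappa\Big(1-\frac1A\Big)=\frac{R^2}{2(A-1)}=\frac{R^2}{\theta_N^2-2}.\qquad∎
$$

The same algorithm and instances also settle every larger penalty on the consensus error.

**Theorem 7.** *Let $\rho\ge R$. On every connected graph,*

$$
\inf_{N\text{-round methods}}\ \sup\ \mathbb E\big[F(\mathbf x)-F^*+\rho\|\sqrt{\mathbf L}\mathbf x\|\big]=\frac\lambda\mu V.
$$

*Here $V$ is the infimum of $\frac{\alpha\rho^2}{2(1-\alpha)}+\frac{\beta R^2}2$ over $\alpha\in(0,1)$ and $\beta,a_k',a_k''>0$ subject to*

$$
\sum_{k=1}^Na_k'=1,\qquad
\frac{(a_k')^2}{2\alpha}+\frac{(a_k'')^2}{2\beta}\le\sum_{j\le k}(a_j'+a_j'')\quad(k\le N). \tag{20}
$$

*Algorithm 1 with suitable weights comes arbitrarily close to this value.*

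*Proof.* For a feasible point, use the admissible weights

$$
a_k=a_k'+a_k'',\qquad b_k=a_k'/\sqrt\alpha,\qquad w_k=a_k''/\sqrt\beta,
$$

and output $\mathbf x=\sum_ka_k'\mathbf x_k$. In (10), use $\psi_N\ge-F^*$, convexity of $\Phi$ for the $a'$ terms, and $\sigma_k\ge0$ for the $a''$ terms. This gives

$$
F(\mathbf x)-F^*+\frac{1-\alpha}{2\alpha}\|\sqrt{\mathbf L}\mathbf x\|^2\le-\sqrt\beta\langle\mathbf y^*,\mathbf Q_N\rangle-\tfrac12\|\mathbf Q_N\|^2\le\frac{\beta R^2}2.
$$

The upper bound follows as in Step 4 of Theorem 4.

For the lower bound we may assume $V>0$, since the criterion is nonnegative. The program is convex. It is strictly feasible: take $a_k'=1/N$ and $\alpha=1/2$, then $a_k''$ large, then $\beta$ large. Hence there are multipliers $\gamma_k\ge0$ and $\kappa$ for which $V$ is the infimum, without the constraints (20), of

$$
\kappa+\frac{\alpha\rho^2}{2(1-\alpha)}+\frac{\beta R^2}2
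+\sum_k\Big[\frac{\gamma_k(a_k')^2}{2\alpha}-(t_k+\kappa)a_k'+\frac{\gamma_k(a_k'')^2}{2\beta}-t_ka_k''\Big].
$$

Letting $a',a''\to0$ and then $\alpha,\beta\to0$ shows that $\kappa\ge V>0$. Every $\gamma_k$ is positive, since otherwise $a_k'\to\infty$ would drive the expression to $-\infty$. Minimizing over $a'$ and $a''$ leaves

$$
\kappa+\frac{\alpha\rho^2}{2(1-\alpha)}-\frac\alpha2r(\kappa)^2+\frac\beta2\big(R^2-r(0)^2\big).
$$

Finiteness of the infimum forces $r(0)\le R$. Taking the infimum over $\alpha$ and $\beta$ gives $V=\kappa-\frac12(r(\kappa)-\rho)_+^2$, and (19) completes the proof. ∎

## VII. Conclusions and Future Work

A heavy-ball recursion with one conjugate call and one neighbor exchange per round attains the minimax value of each criterion. The anytime weights serve for the distance and the penalized suboptimality at all $N$ simultaneously. The optimal consensus error uses the second momentum and a prescribed horizon.

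The constants are exact for the dimension-free class defined by $R$, with graph and $\mu$ fixed. We do not claim that they are exact for the smaller class defined by a Lipschitz constant $M$, in a fixed dimension, or with a stronger local oracle. Those cases remain open here, as does the additive term $C$ in the distance bound on general graphs.
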